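# Robust time-parallel preconditioning for all-at-once HDG discretizations of the time-dependent Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct preconditioners for the linear system that couples all time steps of a discretization of the time-dependent Stokes equations. The discretization is hybridizable discontinuous Galerkin (HDG) in space and discontinuous Galerkin (DG) in time. Before and after static condensation, the condition number is bounded independently of the mesh size, the viscosity, the final time, and the number, lengths and degrees of the time steps. The time grid is arbitrary. The spatial mesh is a shape-regular simplicial mesh of a Lipschitz polytope, the same at all times, and the spatial degree is fixed. Variable viscosity and convection are allowed, in which case the bound depends on the viscosity contrast and the Reynolds number. Applying the preconditioner takes one call to a backward Euler preconditioner per temporal degree of freedom, and these calls are mutually independent. For bounded degrees, the remaining work is linear in the number of unknowns, and its parallel depth is polylogarithmic in the ratio of the final time to the shortest step. The construction also preconditions distributed optimal control problems, uniformly in the regularization parameter.

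## 1 Introduction

Implicit time stepping for viscous incompressible flow leads at every step to a generalized Stokes problem, which depends on the viscosity $\nu$ and the inverse step length $\tau$. Preconditioners that are robust in both parameters go back to Cahouet and Chabard [4] and were analysed in [17, 18, 19]. However good the preconditioner is, the steps are taken one after another. An all-at-once formulation removes this restriction by collecting all steps in one linear system. It is also the natural formulation in optimal control, where the state and the adjoint evolve in opposite directions. The all-at-once system is nonsymmetric and indefinite, and with adaptive time stepping it depends on as many parameters as there are steps.

HDG methods [5] allow the cell unknowns to be eliminated by static condensation. Building on their framework [11], Henríquez, Lee and Rhebergen [12] derived a robust preconditioner for the condensed system of one backward Euler step. In [13] they treat the coupled stages of stage-weighted Radau IIA and weighted DG steps.

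For parabolic equations without a constraint, several robust solvers are known. Smears [25] treats one DG step of arbitrary degree. Neumüller and Smears [20] give a time-parallel solver for backward Euler and self-adjoint operators, provided the products of step length and spatial operator are uniformly equivalent. Wavelets in time are combined with multigrid in space in [1, 29]. For the Stokes equations, all-at-once preconditioners that perform well in experiments are proposed in [6, 14] and, for control, in [15, 27]. The stationary control problem is covered by [31]. We know of no earlier proof of robustness for a time-parallel preconditioner of the all-at-once no-slip Stokes system, or of its control problem.

This paper has three main results.

The first is a transfer principle (Theorems 1 and 2). Let $D$ be the matrix of the discrete time derivative. If the spatial operator is bounded and the scheme is energy stable, then the all-at-once system is uniformly well-posed in one-step norms in which $\tau$ runs over the *singular values* of $D$. Energy stability is also necessary. The spatial operator may be nonsymmetric and may depend on time. Static condensation preserves the estimate when the local problems satisfy the same hypotheses.

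The second replaces the singular vectors of the DG derivative by an explicit multilevel basis (Theorem 5). The basis has a linear-cost transform on every time grid. Its stability constants are absolute, with no restriction on step ratios or degrees.

The third is the resulting preconditioner for the flow problem and for its control problem (Theorems 6 and 7). On a fixed shape-regular mesh, the iteration count is independent of the mesh size, of $\nu$, of the final time, of the whole time discretization, and of the regularization parameter. It does depend on the domain, the shape regularity, the spatial degree, the penalty parameter, the viscosity contrast and the Reynolds number.

Several ingredients have precedents. Our norms are discrete counterparts of the $H^{1/2}$-in-time norms in which Schwab and Stevenson [24] proved well-posedness of the continuous problem by interpolation. The singular functions of $d/dt$ underlie the modified Hilbert transform of Steinbach and Zank [26], and the singular value decomposition of a Runge–Kutta matrix is used for preconditioning in [14]. Pairing temporal wavelets with reaction–diffusion solves is an idea of Andreev [1].

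Section 2 presents the general framework and Section 3 the discretization. Uniform well-posedness is proven in Section 4, the preconditioners are constructed in Section 5, and Section 6 concludes.

## 2 General preconditioning framework

Spaces in this section are real and finite dimensional, and dual norms carry a subscript $*$. For symmetric positive semidefinite operators, $X\simeq Y$ means $cX\le Y\le CX$ with positive constants whose dependence is stated where needed.

### 2.1 The one-step problem

Let $M,A:\boldsymbol V\to\boldsymbol V^*$ be symmetric, with $M$ positive semidefinite and $A$ positive definite, and let $B:\boldsymbol V\to\boldsymbol Q^*$. For $\tau\ge0$ set $P^u_\tau:=\tau M+A$, and let $P^p_\tau$ be a symmetric positive definite operator on $\boldsymbol Q$. We denote both induced norms by $\|\cdot\|_\tau$.

In the Mardal–Winther framework [19], $\operatorname{diag}(P^u_\tau,P^p_\tau)$ is a robust preconditioner for one implicit step if there are $c_b,C_b>0$ such that

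$$
c_b\|q\|_\tau\le\sup_{0\ne v\in\boldsymbol V}\frac{\langle Bv,q\rangle}{\|v\|_\tau}\le C_b\|q\|_\tau\qquad\forall q\in\boldsymbol Q,\ \tau\ge0. \tag{2.1}
$$

### 2.2 An extension to all-at-once systems

Let $W$ be a Euclidean space, identified with its dual, which represents the functions of time. Let $D:W\to W$ and $\mathcal A:W\otimes\boldsymbol V\to(W\otimes\boldsymbol V)^*$ be linear. The all-at-once operator is

$$
\mathcal K:=\begin{bmatrix}\mathcal L&I\otimes B^T\\ I\otimes B&0\end{bmatrix},\qquad \mathcal L:=D\otimes M+\mathcal A. \tag{2.2}
$$

Let $\Lambda\ge0$ be a symmetric operator on $W$ with eigenvalues $\lambda_i$ and spectral projections $E_i$. Define

$$
P^u(\Lambda):=\sum_iE_i\otimes P^u_{\lambda_i}=\Lambda\otimes M+I\otimes A,\qquad P^p(\Lambda):=\sum_iE_i\otimes P^p_{\lambda_i}.
$$

We write $\|\cdot\|_\Lambda$ for both induced norms, and $\|\cdot\|_A$ for the norm induced by $I\otimes A$. In an orthonormal eigenbasis of $\Lambda$, these operators and $I\otimes B$ are block diagonal. Hence (2.1) holds for $I\otimes B$ in the norms $\|\cdot\|_\Lambda$, with the same constants.

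Let $|D|:=(D^TD)^{1/2}$ and $|D^T|:=(DD^T)^{1/2}$. We use different norms for trial and test functions:

$$
\|(u,p)\|_X^2:=\|u\|_{|D|}^2+\|p\|_{|D^T|}^2,\qquad \|(v,q)\|_Y^2:=\|v\|_{|D^T|}^2+\|q\|_{|D|}^2. \tag{2.3}
$$

**Theorem 1.** *Assume (2.1) and let $Z:=\ker B$. Suppose that $\beta\ge1$ and $\Gamma>0$ satisfy*

$$
|\langle\mathcal Au,v\rangle|\le\beta\|u\|_A\|v\|_A\qquad\forall u,v\in W\otimes\boldsymbol V, \tag{2.4a}
$$

$$
\|u\|_A\le\Gamma\sup_{0\ne v\in W\otimes Z}\frac{\langle\mathcal Lu,v\rangle}{\|v\|_A}\qquad\forall u\in W\otimes Z. \tag{2.4b}
$$

*Then $\mathcal K:X\to Y^*$ is invertible, and*

$$
\|\mathcal K\|\le\beta+C_b,\qquad\|\mathcal K^{-1}\|\le C\beta^3(1+\Gamma),
$$

*where $C$ depends only on $c_b$. Conversely, if $\mathcal K$ is invertible, then (2.4b) holds with $\Gamma=\|\mathcal K^{-1}\|$.*

*Proof.* **Step 1: boundedness.** The singular value decomposition gives $D=|D^T|^{1/2}O|D|^{1/2}$ with $O$ orthogonal. The Cauchy–Schwarz inequality for $I\otimes M$ and (2.4a) then give

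$$
|\langle\mathcal Lu,v\rangle|\le\beta\|u\|_{|D|}\|v\|_{|D^T|}.
$$

Together with (2.1), this bounds $\|\mathcal K\|$.

**Step 2: the kernel.** Give $H:=W\otimes Z$ the inner product $I\otimes A$. In this step, norms and transposes refer to $H$. Let $\mathsf M\ge0$ be the self-adjoint operator on $Z$ that represents $M$ with respect to $A$. On $H$, the operator $\mathcal L$ is represented by $\mathsf D+\mathsf A$, where $\mathsf D=D\otimes\mathsf M$ and $\|\mathsf A\|\le\beta$.

We have $|\mathsf D|=|D|\otimes\mathsf M$ and $|\mathsf D^T|=|D^T|\otimes\mathsf M$. The norms $\|\cdot\|_{|D|}$ and $\|\cdot\|_{|D^T|}$ on $H$ are therefore induced by

$$
\mathsf X:=I+|\mathsf D|,\qquad\mathsf Y:=I+|\mathsf D^T|.
$$

By (2.4b), $\mathsf T:=(\mathsf D+\mathsf A)^{-1}$ exists and $\|\mathsf T\|\le\Gamma$. Since $\mathsf{DT}=I-\mathsf{AT}$ and $\mathsf{TD}=I-\mathsf{TA}$,

$$
\|\mathsf{XT}\|\le\|\mathsf T\|+\|\mathsf{DT}\|\le\Gamma',\qquad\|\mathsf{TY}\|\le\|\mathsf T\|+\|\mathsf{TD}\|\le\Gamma',
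$$

where $\Gamma':=1+(1+\beta)\Gamma$. Writing $\rho$ for the spectral radius, we obtain the following case of the Heinz inequality:

$$
\|\mathsf X^{1/2}\mathsf T\mathsf Y^{1/2}\|^2=\rho(\mathsf X^{1/2}\mathsf{TYT}^T\mathsf X^{1/2})=\rho(\mathsf{TY}\,\mathsf T^T\mathsf X)\le\Gamma'^2.
$$

Thus, if $z\in H$ satisfies $\mathcal Lz=F$ on $H$, then $\|z\|_{|D|}\le\Gamma'\|F\|_{|D^T|,*}$.

**Step 3: the full system.** Let $(F,G)\in Y^*$. By (2.1) with $\Lambda=|D|$, there is $u_G$ with $(I\otimes B)u_G=G$ and $\|u_G\|_{|D|}\le c_b^{-1}\|G\|_{|D|,*}$. By Step 2 there is $z\in H$ such that $u:=u_G+z$ satisfies $\mathcal Lu=F$ on $H$, and

$$
\|z\|_{|D|}\le\Gamma'\big(\|F\|_{|D^T|,*}+\beta\|u_G\|_{|D|}\big).
$$

Since $F-\mathcal Lu$ vanishes on $H$, it equals $(I\otimes B^T)p$ for some $p$. By (2.1) with $\Lambda=|D^T|$,

$$
\|p\|_{|D^T|}\le c_b^{-1}\big(\|F\|_{|D^T|,*}+\beta\|u\|_{|D|}\big).
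$$

The square operator $\mathcal K$ is therefore onto, and $\|\mathcal K^{-1}\|\le C\beta^2\Gamma'$.

**Step 4: the converse.** Given $u\in H$, extend $\mathcal Lu|_H$ to a functional $F$ on $W\otimes\boldsymbol V$ with the same dual $A$-norm. Then $\mathcal K(u,p)=(F,0)$ for some $p$. Hence $\|u\|_A\le\|u\|_{|D|}\le\|\mathcal K^{-1}\|\,\|F\|_{A,*}$. ∎

**Remark 1.** Suppose that $(Dw,w)\ge0$ for all $w$ and $\langle\mathcal Av,v\rangle\ge\alpha\|v\|_A^2$ for all $v$. Taking $v=u$ shows that (2.4b) holds with $\Gamma=1/\alpha$, for every subspace $Z$.

### 2.3 Static condensation

Let $\boldsymbol V_0\subset\boldsymbol V$ and $\boldsymbol Q_0\subset\boldsymbol Q$ contain the local unknowns. The face spaces are $\boldsymbol V/\boldsymbol V_0$ and $\boldsymbol Q/\boldsymbol Q_0$. Their quotient norms are induced by the Schur complements $\bar P_\tau^u$ and $\bar P^p_\tau$, which satisfy $\bar P_\tau^{-1}=RP_\tau^{-1}R^T$ with $R$ the quotient map.

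By block diagonality, the quotient norm of $\|\cdot\|_\Lambda$ is induced by $\bar P(\Lambda):=\sum_iE_i\otimes\bar P_{\lambda_i}$. We denote the quotients of $X$ and $Y$ by $\bar X$ and $\bar Y$.

**Theorem 2.** *Suppose that (2.1) and (2.4) hold for $(\boldsymbol V,\boldsymbol Q)$, and also for $(\boldsymbol V_0,\boldsymbol Q_0)$ with the restricted operators and norms. Then the local unknowns can be eliminated. The Schur complement $\mathcal S:\bar X\to\bar Y^*$ and its inverse are bounded by constants that depend only on $c_b,C_b,\beta,\Gamma$.*

*Proof.* Let $\mathcal K_0$ be the restriction of $\mathcal K$ to local trial and test functions. Theorem 1 bounds both $\mathcal K^{-1}$ and $\mathcal K_0^{-1}$. Every $\bar x$ therefore has a unique representative $\mathcal E\bar x$ such that $\mathcal K\mathcal E\bar x$ vanishes on local test functions. Correcting the representative of least norm by a local solve gives

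$$
\|\bar x\|_{\bar X}\le\|\mathcal E\bar x\|_X\le\big(1+\|\mathcal K_0^{-1}\|\,\|\mathcal K\|\big)\|\bar x\|_{\bar X}. \tag{2.5}
$$

By definition, $\langle\mathcal S\bar x,\bar y\rangle=\langle\mathcal K\mathcal E\bar x,y\rangle$ for every representative $y$ of $\bar y$. Hence $\|\mathcal S\bar x\|_{\bar Y^*}=\|\mathcal K\mathcal E\bar x\|_{Y^*}$, and the result follows from (2.5). ∎

The upper bound in (2.5) is the two-norm analogue of the face-norm condition of [11, 12].

## 3 The time-dependent Stokes equations and their discretization

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope. We consider

$$
\partial_tu+\nabla\cdot(u\otimes\xi)-\nabla\cdot(\mu\nabla u)+\nabla p=f,\qquad\nabla\cdot u=0\qquad\text{in }\Omega\times(0,T),
$$

with $u=0$ on $\partial\Omega$ and $u(0)=u_0$.

Let $\mathcal T_h$ be a conforming shape-regular simplicial mesh, not necessarily quasi-uniform. The coefficients $\mu$ and $\xi$ need only be measurable in time. For almost every $t$ we assume:

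- $\mu(t)$ is constant on each cell, and $\nu\le\mu\le\theta\nu$;
- $\xi(t)\in H(\operatorname{div};\Omega)$ is divergence-free, Lipschitz on each cell, and $|\xi|\le U$.

We set $\mathrm{Re}:=U\operatorname{diam}(\Omega)/\nu$. The Stokes problem of [12] is the case $\theta=1$, $\xi=0$.

In space we use the HDG method of [23]. Fix $k\ge1$. The cell spaces $V_h$ and $Q_h$ consist of discontinuous piecewise polynomials of degrees $k$ and $k-1$. The face spaces $\bar V_h$ and $\bar Q_h$ consist of polynomials of degree $k$ on each face, and functions in $\bar V_h$ vanish on $\partial\Omega$. Let

$$
\boldsymbol V:=V_h\times\bar V_h,\qquad\boldsymbol Q:=(Q_h\times\bar Q_h)/\operatorname{span}\{(1,1)\},
$$

with elements $\boldsymbol v=(v,\bar v)$ and $\boldsymbol q=(q,\bar q)$. The local spaces are $\boldsymbol V_0:=V_h\times\{0\}$ and $\boldsymbol Q_0:=Q_h\times\{0\}$.

We write $(\cdot,\cdot)_{\mathcal T}$ and $\langle\cdot,\cdot\rangle_{\partial\mathcal T}$ for sums of integrals over cells and cell boundaries, $h_K$ for the diameter of $K$, and $n$ for its outward normal. Define

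$$
\begin{aligned}
d_h(\boldsymbol u,\boldsymbol v)&:=(\mu\nabla u,\nabla v)_{\mathcal T}+\langle\mu\eta h_K^{-1}(u-\bar u),v-\bar v\rangle_{\partial\mathcal T}\\
&\qquad-\langle\mu\nabla u\,n,v-\bar v\rangle_{\partial\mathcal T}-\langle\mu\nabla v\,n,u-\bar u\rangle_{\partial\mathcal T},\\
o_h(\boldsymbol u,\boldsymbol v)&:=-(u\otimes\xi,\nabla v)_{\mathcal T}+\tfrac12\big\langle\xi\cdot n\,(u+\bar u)+|\xi\cdot n|(u-\bar u),\,v-\bar v\big\rangle_{\partial\mathcal T},\\
\langle B\boldsymbol v,\boldsymbol q\rangle&:=-(q,\nabla\cdot v)_{\mathcal T}+\langle\bar q,v\cdot n\rangle_{\partial\mathcal T},\\
\langle M\boldsymbol u,\boldsymbol v\rangle&:=(u,v)_{\mathcal T}.
\end{aligned}
$$

The penalty $\eta$ is fixed above the usual coercivity threshold, which depends only on $k$ and the shape regularity.

In time, let $0=t_0<\dots<t_L=T$ be arbitrary, with $I_\ell:=(t_{\ell-1},t_\ell)$ of length $\Delta t_\ell$. Let $r_\ell\ge1$ be arbitrary integers. The space $W\subset L^2(0,T)$ consists of the functions that are polynomials of degree $r_\ell-1$ on each $I_\ell$. Its dimension is $N:=\sum_\ell r_\ell$. With $w(0^-):=0$, the DG derivative is defined by

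$$
(Dw,z):=\sum_{\ell=1}^L\Big(\int_{I_\ell}w'z\,dt+\big(w(t_{\ell-1}^+)-w(t_{\ell-1}^-)\big)z(t_{\ell-1}^+)\Big).
$$

Integration by parts gives

$$
(Dw,w)=\tfrac12w(T^-)^2+\tfrac12\sum_\ell\big(w(t_{\ell-1}^+)-w(t_{\ell-1}^-)\big)^2\ge0. \tag{3.1}
$$

It also shows that $D^T$ is the DG derivative for the reversed time $T-t$.

**Definition 1 (The all-at-once HDG method).** Let $\langle\mathcal A\boldsymbol u,\boldsymbol v\rangle:=\int_0^T(d_h+o_h)(\boldsymbol u,\boldsymbol v)\,dt$, and let $\mathcal K$ be given by (2.2). Find $x\in W\otimes(\boldsymbol V\times\boldsymbol Q)$ such that

$$
\langle\mathcal Kx,(\boldsymbol v,\boldsymbol q)\rangle=\int_0^T(f,v)_{\mathcal T}\,dt+(u_0,v(0^+))_{\mathcal T}\qquad\forall(\boldsymbol v,\boldsymbol q)\in W\otimes(\boldsymbol V\times\boldsymbol Q).
$$

Choosing all $r_\ell=1$ gives backward Euler.

## 4 Uniform well-posedness

A constant is called *uniform* if it depends only on $\Omega$, the shape regularity, $k$ and $\eta$. In this section $\lesssim$ hides uniform constants.

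### 4.1 Inner products and norms

Define

$$
\begin{aligned}
\|\boldsymbol v\|_{v,1}^2&:=\|\nabla v\|_{\mathcal T}^2+\|h_K^{-1/2}(v-\bar v)\|_{\partial\mathcal T}^2,\\
\|\boldsymbol q\|_{q,0}^2&:=\min_{c\in\mathbb R}\big(\|q-c\|_{\mathcal T}^2+\|h_K^{1/2}(\bar q-c)\|_{\partial\mathcal T}^2\big),\\
\|\boldsymbol q\|_{q,1}^2&:=\|\nabla q\|_{\mathcal T}^2+\|h_K^{-1/2}(q-\bar q)\|_{\partial\mathcal T}^2.
\end{aligned}
$$

Let $A$, $P^s$ and $P^d$ be the operators of $\nu\|\cdot\|_{v,1}^2$, $\|\cdot\|_{q,0}^2$ and $\|\cdot\|_{q,1}^2$, and set

$$
(P^p_\tau)^{-1}:=\nu(P^s)^{-1}+\tau(P^d)^{-1}.
$$

For $\tau>0$, duality identifies $\|\boldsymbol q\|_\tau^2$ with the minimum of $\nu^{-1}\|\boldsymbol q_0\|_{q,0}^2+\tau^{-1}\|\boldsymbol q_1\|_{q,1}^2$ over all splittings $\boldsymbol q=\boldsymbol q_0+\boldsymbol q_1$. Apart from fixed powers of $\eta$ and the normalization of the pressure, these are the norms of [12], and $\operatorname{diag}(\bar P^u_\tau,\bar P^p_\tau)$ is the preconditioner derived there.

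Both $P^u(\Lambda)$ and $P^p(\Lambda)^{-1}$ are affine and increasing in $\Lambda$. Consequently, for velocities and for pressures,

$$
\Lambda\simeq\Lambda'\quad\Longrightarrow\quad P(\Lambda)\simeq P(\Lambda')\ \text{ and }\ \bar P(\Lambda)\simeq\bar P(\Lambda'). \tag{4.1}
$$

### 4.2 Uniform inf-sup condition

**Theorem 3.** *Condition (2.1) holds with uniform constants for $(\boldsymbol V,\boldsymbol Q)$ and for $(\boldsymbol V_0,\boldsymbol Q_0)$.*

For quasi-uniform meshes, the first assertion is [12, Theorem 2] together with the boundedness of $B$. We give a short proof for shape-regular meshes, using the same two tools.

**(F1)** [10, 17]. There is a linear map $\mathcal B:L^2_0(\Omega)\to H^1_0(\Omega)^d$ with $\nabla\cdot\mathcal Bg=g$,

$$
\|\nabla\mathcal Bg\|\lesssim\|g\|,\qquad\|\mathcal Bg\|\lesssim\sup_{\phi\in H^1(\Omega)}\frac{(g,\phi)}{\|\phi\|_{H^1}}.
$$

The supremum here is over $H^1(\Omega)$, without boundary conditions.

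**(F2)** [8]. There is a projection $\Pi$ of $H_0(\operatorname{div};\Omega)$ onto its Raviart–Thomas subspace of index $k-1$, which lies in $V_h$, with the following property. If $\nabla\cdot y\in Q_h$, then $\nabla\cdot\Pi y=\nabla\cdot y$ and

$$
\|y-\Pi y\|_K^2\lesssim\sum_{K'\cap K\ne\emptyset}\ \min_{c\in\mathbb R^d}\|y-c\|_{K'}^2.
$$

*Proof of Theorem 3.* Let $\|\cdot\|_{0,*}$ and $\|\cdot\|_{1,*}$ be the norms dual to $\|\cdot\|_{q,0}$ and $\|\cdot\|_{q,1}$. Then $\|G\|_{\tau,*}^2=\nu\|G\|_{0,*}^2+\tau\|G\|_{1,*}^2$.

**Step 1: boundedness.** We have

$$
\langle B\boldsymbol v,\boldsymbol q\rangle=-(q,\nabla\cdot v)_{\mathcal T}+\langle\bar q,(v-\bar v)\cdot n\rangle_{\partial\mathcal T}=(\nabla q,v)_{\mathcal T}-\langle q-\bar q,v\cdot n\rangle_{\partial\mathcal T}.
$$

With a discrete trace inequality, this gives

$$
\|B\boldsymbol v\|_{0,*}\lesssim\|\boldsymbol v\|_{v,1},\qquad\|B\boldsymbol v\|_{1,*}\lesssim\|v\|_{\mathcal T}. \tag{4.2}
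$$

The upper bound in (2.1) follows for both pairs of spaces.

For the lower bound on $(\boldsymbol V,\boldsymbol Q)$, it suffices to find for each $G\in\boldsymbol Q^*$ a field $\boldsymbol v$ with

$$
B\boldsymbol v=G,\qquad\|\boldsymbol v\|_{v,1}\lesssim\|G\|_{0,*},\qquad\|v\|_{\mathcal T}\lesssim\|G\|_{1,*}. \tag{4.3}
$$

**Step 2: the face part.** Write $G(0,\bar q)=\sum_F\int_FG_F\bar q$ with $G_F\in\mathbb P_k(F)$. Testing with $\bar q|_F=h_F^{\pm1}G_F$, where $h_F:=\operatorname{diam}F$, gives

$$
\sum_Fh_F\|G_F\|_F^2\lesssim\|G\|_{1,*}^2,\qquad\sum_Fh_F^{-1}\|G_F\|_F^2\lesssim\|G\|_{0,*}^2.
$$

Assign each face $F$ to one adjacent cell. Define $z\in V_h$ by prescribing the normal trace $G_F$ from that cell and setting all other local Brezzi–Douglas–Marini degrees of freedom to zero. By scaling, $\|z\|_K^2\lesssim\sum_{F\subset\partial K}h_F\|G_F\|_F^2$. Hence $\boldsymbol z:=(z,0)$ satisfies both bounds in (4.3).

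By (4.2), $G':=G-B\boldsymbol z$ satisfies $\|G'\|_{i,*}\lesssim\|G\|_{i,*}$ for $i=0,1$. It vanishes on all $(0,\bar q)$ and on $(1,1)$. Thus $G'(\boldsymbol q)=-(g,q)_{\mathcal T}$ for some $g\in Q_h\cap L^2_0(\Omega)$.

**Step 3: the cell part.** Testing with $(g,0)$ gives $\|g\|\lesssim\|G\|_{0,*}$. For $\phi\in H^1(\Omega)$, let $\boldsymbol\phi$ consist of the $L^2$ projections of $\phi$ onto $Q_h$ and $\bar Q_h$. Then $\|\boldsymbol\phi\|_{q,1}\lesssim\|\nabla\phi\|$, so

$$
|(g,\phi)|=|G'(\boldsymbol\phi)|\lesssim\|G\|_{1,*}\|\nabla\phi\|.
$$

By (F1), $y:=\mathcal Bg$ satisfies $\|\nabla y\|\lesssim\|G\|_{0,*}$ and $\|y\|\lesssim\|G\|_{1,*}$. Let $\bar y$ be the $L^2$ projection of $y$ onto $\bar V_h$, and put $\boldsymbol y:=(\Pi y,\bar y)$.

By (F2), we have $B\boldsymbol y=G'$, $\|\Pi y\|\lesssim\|y\|$ and $\|h_K^{-1}(y-\Pi y)\|_{\mathcal T}\lesssim\|\nabla y\|$. Subtracting cell means of $y$ and applying inverse and trace inequalities gives $\|\boldsymbol y\|_{v,1}\lesssim\|\nabla y\|$. So $\boldsymbol v:=\boldsymbol z+\boldsymbol y$ satisfies (4.3).

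**Step 4: the local spaces.** For $q\in Q_h$, let

$$
\Sigma^2:=\sum_K\frac{\|q\|_K^2}{\nu+\tau h_K^2}.
$$

On each cell choose $v\in\mathbb P_k(K)^d$ with $\nabla\cdot v=-q/(\nu+\tau h_K^2)$ and $\|v\|_K\lesssim h_K\|\nabla\cdot v\|_K$. Then $\langle B(v,0),(q,0)\rangle=\Sigma^2$ and $\|(v,0)\|_\tau\lesssim\Sigma$.

Split $(q,0)$ by placing $q|_K$ in $\boldsymbol q_0$ if $\tau h_K^2\le\nu$, and in $\boldsymbol q_1$ otherwise. Inverse inequalities give $\|(q,0)\|_\tau\lesssim\Sigma$, which completes the proof. ∎

### 4.3 Uniform well-posedness of the all-at-once system

**Theorem 4.** *The operators $\mathcal K:X\to Y^*$ and $\mathcal S:\bar X\to\bar Y^*$ of Definition 1, and their inverses, are bounded by constants that depend only on $\Omega$, the shape regularity, $k$, $\eta$, $\theta$ and $\mathrm{Re}$.*

*Proof.* The standard interior penalty estimates hold cell by cell. Since $\mu$ is constant on cells,

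$$
d_h(\boldsymbol v,\boldsymbol v)\gtrsim\nu\|\boldsymbol v\|_{v,1}^2,\qquad|d_h(\boldsymbol u,\boldsymbol v)|\lesssim\theta\nu\|\boldsymbol u\|_{v,1}\|\boldsymbol v\|_{v,1}.
$$

Integration by parts and the normal continuity of $\xi$ give

$$
o_h(\boldsymbol v,\boldsymbol v)=\tfrac12\langle|\xi\cdot n|,|v-\bar v|^2\rangle_{\partial\mathcal T}\ge0.
$$

The discrete trace and Poincaré inequalities [7] give

$$
|o_h(\boldsymbol u,\boldsymbol v)|\lesssim U\operatorname{diam}(\Omega)\|\boldsymbol u\|_{v,1}\|\boldsymbol v\|_{v,1}.
$$

Integrating in time yields (2.4a) with $\beta\lesssim\theta+\mathrm{Re}$, and $\langle\mathcal A\boldsymbol v,\boldsymbol v\rangle\gtrsim\|\boldsymbol v\|_A^2$. By (3.1) and Remark 1, (2.4b) holds with $\Gamma\lesssim1$ for both pairs of spaces. Theorems 1–3 now apply. ∎

## 5 Preconditioning

Theorem 4 already yields a robust preconditioner. One transforms to the singular vectors of $D$ and applies a one-step preconditioner for each singular value. That transform is dense, however, and costs $N^2$ operations per spatial unknown. We now replace it.

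By *depth* we mean the longest chain of dependent arithmetic operations. Data that are computed once, namely the multilevel structure of the time grid and the local factorizations, are not counted. We set

$$
J_*:=1+\log_2\max_\ell\frac{r_\ell^2\,T}{\Delta t_\ell}.
$$

### 5.1 Local solvers and reduced problem

Static condensation requires one local solve on each cylinder $K\times(0,T)$. This local problem is block bidiagonal in time. Consecutive steps are coupled only through $u(t_\ell^-)|_K$, a vector of fixed dimension.

Once the diagonal blocks are factored, these vectors satisfy an affine recurrence, which a parallel prefix sum evaluates. Therefore $\mathcal S$ and $\mathcal S^T$ can be applied with $O(|\mathcal T_h|\sum_\ell r_\ell^2)$ operations at depth $O(\log 2N)$. The matrix $\mathcal S$ is never formed.

### 5.2 A multilevel basis in time

All constants in this subsection are absolute. For $\psi\in W$, we write $\psi\psi^T$ for the operator $w\mapsto(w,\psi)\psi$.

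**Theorem 5.** *Let $\tau_j:=2^{j-1}/T$. For every time grid and all degrees, there are mutually orthogonal projections $\Delta_1,\dots,\Delta_J$ with sum $I$, where $J\lesssim J_*$, and a basis $\psi_1,\dots,\psi_N$ of $W$ with levels $j(i)$, such that*

$$
|D|\simeq\Lambda:=\sum_{j=1}^J\tau_j\Delta_j,\qquad\sum_{i:\,j(i)=j}\psi_i\psi_i^T\simeq\Delta_j\quad(1\le j\le J). \tag{5.1}
$$

*The map from coefficients $(c_i)$ to the values of $\sum_ic_i\psi_i$ at the Radau points, and its transpose, take $O(N)$ operations at depth $O(J_*^2)$. The same statements hold for $D^T$, with a basis $\psi_i'$ and levels $j'(i)$.*

We first reduce to backward Euler. Enumerate the right Radau quadrature points of all intervals from left to right. Let $\omega_1,\dots,\omega_N$ be their weights, and let $w_i$ be the values of $w\in W$ at these points, taken from the left. Put $w_0:=0$.

**Lemma 1.** *We have $\min_i\omega_i\gtrsim\min_\ell\Delta t_\ell/r_\ell^2$ and*

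$$
\|w\|^2=\sum_{i=1}^N\omega_iw_i^2,\qquad\|Dw\|^2\simeq|w|_1^2:=\sum_{i=1}^N\frac{(w_i-w_{i-1})^2}{\omega_i}.
$$

The proof is in Appendix A. From now on we regard $w_i$ as the value of $w$ at the *grid point* $s_i:=\omega_1+\dots+\omega_i$. Thus $s_0=0$ and $s_N=T$, and the weight of a grid point is its distance from its predecessor.

**Nodes.** Let $\delta_j:=1/\tau_j=2^{1-j}T$, and let $J$ be the least integer with $\delta_J\le\min_i\omega_i$. Then $J\lesssim J_*$ and $N\le2^{J-1}$.

Set $\mathcal N_J:=\{s_0,\dots,s_N\}$. For $j=J-1,\dots,0$, obtain $\mathcal N_j$ from $\mathcal N_{j+1}$ by a sweep from left to right. The sweep keeps $s_0$, and then keeps each point whose distance from the last kept point is at least $\delta_j$. In particular, $\mathcal N_0=\{0\}$.

The *intervals of level $j$* are the intervals $(a,b)$ between consecutive nodes of $\mathcal N_j$, together with the final interval $(a,\infty)$. They have three properties.

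- **(N1)** Their length is at least $\delta_j$.
- **(N2)** For $j<J$, each contains at most one node $c\in\mathcal N_{j+1}$ in its interior, and $\delta_{j+1}\le c-a<\delta_j$.
- **(N3)** All interior grid points lie in $(a,a+2\delta_j)$. Their total weight is therefore less than $2\delta_j$.

Properties (N1) and (N2) follow from the sweep and $\delta_j=2\delta_{j+1}$. Property (N3) follows from (N2) by downward induction on $j$.

**Spaces.** Call an interval of level $j$ *long* if its length exceeds $8\delta_j$, and *short* otherwise. The prolongation $\mathsf P_{j+1}$ extends a function $v$ on $\mathcal N_j$, with $v(0)=0$, to $\mathcal N_{j+1}$. At a new node $c\in(a,b)$ it interpolates linearly if $(a,b)$ is short, and sets $v(c):=v(a)$ if $(a,b)$ is long.

Let $W_j$ be the range of $\mathsf P_J\cdots\mathsf P_{j+1}$. Then

$$
\{0\}=W_0\subset W_1\subset\dots\subset W_J=W.
$$

Let $\mathcal I_j:W\to W_j$ be interpolation at $\mathcal N_j$, and let $\mathcal Q_j$ be the orthogonal projection onto $W_j$.

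**Lemma 2.** *For $v\in W_j$ and $w\in W$,*

$$
\|v\|^2\simeq\sum_{(a,b)}(b-a)\,v(b)^2, \tag{5.2a}
$$

$$
|v|_1\lesssim\delta_j^{-1}\|v\|,\qquad\|w-\mathcal I_jw\|\lesssim\delta_j|w|_1, \tag{5.2b}
$$

*where the sum is over the finite intervals of level $j$. Moreover, $\|\mathcal I_{j-1}v\|\lesssim\|v\|$ for $j\ge1$.*

*Proof.* **Step 1: the shape of $v$.** Values of $v$ inside an interval are convex combinations of its end values.

If $(a,b)$ is long, then $v=v(a)$ at all interior grid points. Indeed, a new node $c$ receives the value $v(a)$, so $v$ is constant on $[a,c]$. The remaining interval $(c,b)$ has length greater than $7\delta_j>8\delta_{j+1}$, so it is again long, and induction applies. If there is no new node, $(a,b)$ itself is long at the next level.

Now take any finite interval $(a,b)$ of level $j$. Follow its subdivision through the levels, stopping at each subinterval that is long or has reached level $J$. This partitions $(a,b]$ into *pieces* $(a',b']$ with the following properties:

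- on the endpoints of the pieces, $v$ agrees with one affine function;
- $v=v(a')$ at the interior grid points of a piece;
- the weight of $b'$ is at least $\frac34(b'-a')$, by (N3).

Within a piece, only the last difference contributes to $|v|_1$. Summing over pieces and intervals gives

$$
|v|_1^2\le\frac43\sum_{(a,b)}\frac{(v(b)-v(a))^2}{b-a}\lesssim\delta_j^{-1}\sum_{(a,b)}v(b)^2. \tag{5.3}
$$

**Step 2: proof of (5.2a).** By (N3), a finite interval contributes at most $2\delta_j(v(a)^2+v(b)^2)+(b-a)v(b)^2$ to $\|v\|^2$. The final interval contributes at most $2\delta_jv(a)^2$. With (N1) and $v(0)=0$, this gives the upper bound.

For the lower bound, consider the endpoints $b'$ of pieces that lie in the last quarter of $[a,b]$. Their total weight is at least $\frac3{16}(b-a)$. So one of them satisfies

$$
v(b')^2\le\frac{16}{3\delta_j}\|v\|_{(a,b]}^2,
$$

where the norm on the right sums over the grid points in $(a,b]$. At this point $v(b')=\sigma v(b)+(1-\sigma)v(a)$ with $\frac34\le\sigma\le1$, so

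$$
|v(b)|\le\tfrac43|v(b')|+\tfrac13|v(a)|.
$$

Take $\ell^2$ norms over all intervals and absorb the last term, using $v(0)=0$. This gives

$$
\delta_j\sum_{(a,b)}v(b)^2\lesssim\|v\|^2. \tag{5.4}
$$

Estimate (5.4) covers the short intervals in (5.2a). For a long interval, $b$ itself has weight at least $\frac34(b-a)$.

**Step 3: the remaining estimates.** The first bound in (5.2b) follows from (5.3) and (5.4).

For the second, let $s$ be an interior grid point of $(a,b)$. By (N3) and the Cauchy–Schwarz inequality, $|w(s)-w(a)|^2\le2\delta_j|w|_{1,(a,b]}^2$. The difference $\mathcal I_jw(s)-w(a)$ vanishes on a long interval. On a short interval its square is at most $|w(b)-w(a)|^2\le8\delta_j|w|_{1,(a,b]}^2$. Summing with the weights and using (N3) proves the bound.

Finally, suppose that a finite interval $(a,b)$ of level $j-1$ contains a new node $c$. Then $b-a\le3(b-c)$ by (N1) and (N2). Applying (5.2a) at levels $j-1$ and $j$ gives $\|\mathcal I_{j-1}v\|\lesssim\|v\|$. ∎

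*Proof of Theorem 5.* Let $\Delta_j:=\mathcal Q_j-\mathcal Q_{j-1}$.

**Step 1: the equivalence $|D|\simeq\Lambda$.** We use the usual Jackson–Bernstein argument [22]. Lemmas 1 and 2 give $\|\,|D|\Delta_j\|\lesssim\tau_j$ and $\|\Delta_j|D|^{-1}\|\lesssim\tau_j^{-1}$. For $i\le j$, it follows that

$$
\begin{aligned}
|(|D|\Delta_iw,\Delta_jw)|&\lesssim2^{-(j-i)/2}(\tau_i\tau_j)^{1/2}\|\Delta_iw\|\,\|\Delta_jw\|,\\
|(|D|^{-1}\Delta_iw,\Delta_jw)|&\lesssim2^{-(j-i)/2}(\tau_i\tau_j)^{-1/2}\|\Delta_iw\|\,\|\Delta_jw\|.
\end{aligned}
$$

Summation gives $|D|\lesssim\Lambda$ and $|D|^{-1}\lesssim\Lambda^{-1}$. The second inequality is equivalent to $\Lambda\lesssim|D|$.

**Step 2: the basis.** Let $\phi_{j,c}$ be the nodal basis function of $W_j$ at $c$. As for the wavelet-modified hierarchical bases of [30], define

$$
\psi_c:=\delta_j^{-1/2}(I-\mathcal Q_{j-1})\phi_{j,c},\qquad c\in\mathcal N_j\setminus\mathcal N_{j-1}.
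$$

Let $e:=\delta_j^{-1/2}\sum_cx_c\phi_{j,c}$, the sum being over these new nodes. By (5.2a) and (N2), $\|e\|^2\simeq\sum_cx_c^2$.

Since $\mathcal I_{j-1}e=0$, we have $e=(I-\mathcal I_{j-1})(I-\mathcal Q_{j-1})e$. Lemma 2 then gives

$$
\|e\|\lesssim\|(I-\mathcal Q_{j-1})e\|\le\|e\|.
$$

By a dimension count, the $\psi_c$ of level $j$ form a basis of $\Delta_jW$, with absolute Riesz bounds. This is the second statement in (5.1).

**Step 3: the cost.** Let $G_j$ be the tridiagonal Gram matrix of the nodal basis of $W_j$. Let $e_j$ be the nodal vector with entries $\delta_j^{-1/2}x_c$ at the new nodes of level $j$ and zero elsewhere. The values of $\sum_cx_c\psi_c$ are given by $v_J$, where

$$
v_0:=0,\qquad v_j:=\mathsf P_j\big(v_{j-1}-G_{j-1}^{-1}\mathsf P_j^TG_je_j\big)+e_j.
$$

Perform this recursion in place, so that $\mathsf P_j$ writes only to new nodes. The vector $\mathsf P_j^TG_je_j$ is supported on the neighbours of the new nodes.

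By Step 1 of Lemma 2, the entry of $G_{j-1}$ that couples the two ends of a long interval is zero. So $G_{j-1}$ splits into blocks, each a single node or a chain of short intervals. Blocks with zero right-hand side are skipped. The work at level $j$ is thus bounded by a constant times the number of new nodes plus the number of short intervals of level $j-1$.

There are $N$ new nodes in total. To count the short intervals, put $\mathcal N_j:=\{0\}$ for $j<0$. The ends of a short interval of level $j$ cannot both lie in $\mathcal N_{j-4}$, because $\delta_{j-4}=16\delta_j$. So one end is new at one of the levels $j-3,\dots,j$. A node bounds at most two intervals per level, so there are at most $8N$ short intervals over all levels.

Cyclic reduction solves the tridiagonal systems with linear work and logarithmic depth. The total is $O(N)$ operations at depth $O(J\log2N)=O(J_*^2)$. The transpose is computed by applying the transposed steps in reverse order.

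The statement for $D^T$ follows by reversing time. ∎

### 5.3 A parameter-robust time-parallel preconditioner

For each $\tau>0$, let $\widehat P^u_\tau$ and $\widehat P^p_\tau$ be symmetric positive definite operators with

$$
\widehat P^u_\tau\simeq\bar P^u_\tau,\qquad\widehat P^p_\tau\simeq\bar P^p_\tau, \tag{5.5}
$$

where the constants do not depend on $\tau$. The preconditioner of [12] is one choice, and spectrally equivalent inexact versions are allowed. For $\star\in\{u,p\}$, define

$$
\mathcal C^\star:=\sum_{i=1}^N\psi_i\psi_i^T\otimes\big(\widehat P^\star_{\tau_{j(i)}}\big)^{-1},\qquad\widetilde{\mathcal C}^\star:=\sum_{i=1}^N\psi_i'\psi_i'^T\otimes\big(\widehat P^\star_{\tau_{j'(i)}}\big)^{-1}.
$$

The preconditioners for the trial and test spaces are

$$
\mathcal P_X^{-1}:=\begin{bmatrix}\mathcal C^u&0\\0&\widetilde{\mathcal C}^p\end{bmatrix},\qquad\mathcal P_Y^{-1}:=\begin{bmatrix}\widetilde{\mathcal C}^u&0\\0&\mathcal C^p\end{bmatrix}. \tag{5.6}
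$$

**Theorem 6.** *Under the assumptions of Section 3 and (5.5), the following hold.*

*(i) The eigenvalues of $\mathcal P_X^{-1}\mathcal S^T\mathcal P_Y^{-1}\mathcal S$ lie in an interval $[c,C]\subset(0,\infty)$. Its endpoints depend only on $\Omega$, the shape regularity, $k$, $\eta$, $\theta$, $\mathrm{Re}$ and the constants in (5.5). Hence the conjugate gradient method for $\mathcal S^T\mathcal P_Y^{-1}\mathcal S$, preconditioned by $\mathcal P_X^{-1}$, reduces the error in $\bar X$ by a factor $\varepsilon\in(0,1)$ in $O(\log(2/\varepsilon))$ iterations.*

*(ii) One iteration requires two rounds of $N$ mutually independent applications of a one-step velocity and pressure preconditioner. The rest of the iteration takes $O(|\mathcal T_h|\sum_\ell r_\ell^2)$ operations at depth $O(J_*^2+\log|\mathcal T_h|)$.*

*Both statements also hold for the uncondensed operator $\mathcal K$ and the norm of $X$, if $\bar P_\tau$ is replaced by $P_\tau$ in (5.5).*

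*Proof.* By (5.1), (5.5) and (4.1),

$$
\mathcal C^\star\simeq\sum_j\Delta_j\otimes(\bar P^\star_{\tau_j})^{-1}=\bar P^\star(\Lambda)^{-1}\simeq\bar P^\star(|D|)^{-1}.
$$

In the same way, $\widetilde{\mathcal C}^\star\simeq\bar P^\star(|D^T|)^{-1}$. Comparing (5.6) with (2.3) shows that $\mathcal P_X$ and $\mathcal P_Y$ induce norms equivalent to those of $\bar X$ and $\bar Y$. By Theorem 4,

$$
\langle\mathcal S\bar x,\mathcal P_Y^{-1}\mathcal S\bar x\rangle\simeq\|\mathcal S\bar x\|_{\bar Y^*}^2\simeq\|\bar x\|_{\bar X}^2\simeq\langle\mathcal P_X\bar x,\bar x\rangle.
$$

This proves (i).

Each operator in (5.6) consists of transposed transforms in time, $N$ independent spatial applications per block, and forward transforms. The transforms act independently on each spatial unknown. Changing to and from Radau values costs $O(\sum_\ell r_\ell^2)$ operations per spatial unknown. Theorem 5 and Section 5.1 now give (ii), with the term $\log|\mathcal T_h|$ coming from inner products.

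The proof for $\mathcal K$ is the same. ∎

By (2.5), the error after recovery of the cell unknowns satisfies the same bound in $X$, up to a constant.

**Remark 2.** Suppose that the degrees $r_\ell$ are bounded, and that the one-step preconditioners have linear cost and polylogarithmic depth in $|\mathcal T_h|$. Auxiliary space and multilevel methods [3, 9] are the standard means of constructing such operators. Then the entire evolution is computed to relative accuracy $\varepsilon$ in $O(N|\mathcal T_h|\log(2/\varepsilon))$ operations. This is the order of cost of sequential time stepping. The depth per iteration is polylogarithmic in $|\mathcal T_h|$ and $T/\min_\ell\Delta t_\ell$.

**Remark 3.** Taking $\boldsymbol Q=\{0\}$ gives the corresponding result for parabolic equations, with arbitrary steps and degrees and with nonsymmetric, time-dependent, coercive spatial operators.

### 5.4 Optimal control

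Let $\gamma>0$ and $u_d\in L^2(\Omega\times(0,T))^d$. We minimize

$$
\frac12\int_0^T\|u-u_d\|^2\,dt+\frac1{2\gamma^2}\int_0^T\|f\|^2\,dt
$$

over $f\in W\otimes V_h$, subject to the equations of Definition 1. The regularization parameter is $\gamma^{-2}$.

Let $\mathcal M:=\operatorname{diag}(I\otimes M,0)$. Scale the adjoint variable $y$ so that $f$ is $-\gamma$ times its cell velocity. The optimality system for $(x,y)$ then has the symmetric matrix

$$
\mathcal K_\gamma:=\begin{bmatrix}-\gamma\mathcal M&\mathcal K^T\\ \mathcal K&\gamma\mathcal M\end{bmatrix}.
$$

Let $\mathcal S_\gamma$ be obtained by eliminating all cell unknowns. Let $\mathcal P_{X,\gamma}$ and $\mathcal P_{Y,\gamma}$ be given by (5.6), with every $\tau_j$ replaced by $\tau_j+\gamma$.

**Theorem 7.** *Under the assumptions of Theorem 6, the eigenvalues of*

$$
\operatorname{diag}(\mathcal P_{X,\gamma},\mathcal P_{Y,\gamma})^{-1}\mathcal S_\gamma
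$$

*lie in $[-C,-c]\cup[c,C]$. The constants $c,C>0$ have the same dependence as in Theorem 6 and are independent of $\gamma$. Hence preconditioned MINRES reduces the residual by a factor $\varepsilon$ in $O(\log(2/\varepsilon))$ iterations. The same holds for $\mathcal K_\gamma$ with the uncondensed preconditioners.*

*Proof.* After exchanging its two block rows, $\mathcal K_\gamma$ has the form (2.2) on the time space $W\times W$, with

$$
\mathbb D:=\begin{bmatrix}D&\gamma I\\-\gamma I&D^T\end{bmatrix},\qquad\mathbb A:=\begin{bmatrix}\mathcal A&0\\0&\mathcal A^T\end{bmatrix}.
$$

The symmetric part of $\mathbb D$ is positive semidefinite. The operator $\mathbb A$ has the same boundedness and coercivity constants as $\mathcal A$. Theorems 1–3 and Remark 1 therefore apply uniformly in $\gamma$.

The off-diagonal blocks of $\mathbb D^T\mathbb D$ and $\mathbb D\mathbb D^T$ cancel:

$$
\begin{aligned}
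\mathbb D^T\mathbb D&=\operatorname{diag}(D^TD+\gamma^2I,\ DD^T+\gamma^2I),\\
\mathbb D\mathbb D^T&=\operatorname{diag}(DD^T+\gamma^2I,\ D^TD+\gamma^2I).
\end{aligned}
$$

Let $\Lambda$ and $\Lambda'$ be the operators of Theorem 5 for $D$ and $D^T$. Then

$$
|\mathbb D|\simeq\operatorname{diag}(\Lambda+\gamma I,\Lambda'+\gamma I),\qquad|\mathbb D^T|\simeq\operatorname{diag}(\Lambda'+\gamma I,\Lambda+\gamma I).
$$

As in the proof of Theorem 6, the trial norm is equivalent to the norm of $\operatorname{diag}(\mathcal P_{X,\gamma},\mathcal P_{Y,\gamma})$. The test norm is equivalent to that of $\operatorname{diag}(\mathcal P_{Y,\gamma},\mathcal P_{X,\gamma})$. Undoing the row exchange makes these two norms coincide. The symmetric operator $\mathcal S_\gamma$ is thus bounded and inf-sup stable in a single norm, which gives the eigenvalue bounds. The same argument applies to $\mathcal K_\gamma$. ∎

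## 6 Conclusions

An inf-sup condition that is uniform in the time step controls the whole evolution, once the inverse step is replaced by the singular values of the discrete time derivative. Combined with a fast multilevel basis, this turns the one-step HDG preconditioner of [12] into a robust time-parallel preconditioner for arbitrary DG time grids and degrees. The result holds before and after static condensation, and it extends to distributed optimal control.

The analysis assumes exact arithmetic and a spatial mesh that does not change in time. The bounds are not claimed to be uniform in the Reynolds number, the viscosity contrast or the spatial degree. We have not measured the constants numerically.

## Appendix A. Proof of Lemma 1

We work on the reference interval $(-1,1)$, with $r$ right Radau points $x_1<\dots<x_r=1$ and weights $\omega_i$. Put $x_0:=-1$. The quadrature is exact for degree $2r-2$, which gives the formula for $\|w\|^2$.

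The points $x_1,\dots,x_{r-1}$ are the Gauss points for the Jacobi weight $1-x$, with Christoffel numbers $(1-x_i)\omega_i$. The last weight is $\omega_r=2/r^2$. Write $x_i=\cos\vartheta_i$. The classical estimates for Jacobi zeros and Christoffel numbers [21, 28] state that

$$
\vartheta_{i-1}-\vartheta_i\simeq r^{-1}\quad(1\le i\le r),\qquad\omega_i\simeq r^{-1}\sin\vartheta_i\quad(1\le i<r).
$$

In particular, $\sin\vartheta_i\gtrsim r^{-1}$ for $1\le i<r$. It follows that

$$
\omega_i\simeq x_i-x_{i-1}\gtrsim r^{-2}\qquad(1\le i\le r), \tag{A.1}
$$

$$
1-x^2\lesssim1-x_i^2\simeq r^2\omega_i^2\qquad(x_{i-1}\le x\le x_i,\ 1\le i<r). \tag{A.2}
$$

After scaling, (A.1) gives the lower bound on the weights.

**Step 1: reconstruction.** As in [16], let $R\in\mathbb P_r$ interpolate $w$ at $x_1,\dots,x_r$ and take the value $w(x_0^-)$ at $x_0$. For $z\in\mathbb P_{r-1}$, the quadrature gives $\int(R-w)z'=0$. Integration by parts then shows that $R'=Dw$ on the interval.

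Let $F$ be the piecewise linear interpolant of $R$ at $x_0,\dots,x_r$. By (A.1), it suffices to prove $\|R'\|\simeq\|F'\|$. The Cauchy–Schwarz inequality gives $\|F'\|\le\|R'\|$, with equality if $r=1$. For the reverse bound when $r\ge2$, we adapt the argument of Bernardi and Maday [2] for Lobatto points.

**Step 2: Legendre expansion.** Let $L_m$ be the orthonormal Legendre polynomials. For $m\ge1$, the functions

$$
\chi_m(x):=\int_{-1}^xL_m=-\frac{(1-x^2)L_m'(x)}{m(m+1)}
$$

are orthogonal for the weight $(1-x^2)^{-1}$, with squared norms $1/(m(m+1))$.

Define $\widetilde R\in\mathbb P_r$ by $\widetilde R(-1)=F(-1)$, with $\widetilde R'$ the $L^2$ projection of $F'$ onto $\mathbb P_{r-1}$. The error $e:=F-\widetilde R$ vanishes at $\pm1$ and involves only $\chi_m$ with $m\ge r$. Hence

$$
\|\widetilde R'\|\le\|F'\|,\qquad\|e'\|\le\|F'\|,\qquad r^2\int_{-1}^1\frac{e^2}{1-x^2}\,dx\le\|F'\|^2. \tag{A.3}
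$$

**Step 3: the interpolation error.** The polynomial $E:=R-\widetilde R$ interpolates $e$ at $x_0,\dots,x_r$ and involves only $\chi_m$ with $m<r$. The function $E^2/(1-x^2)$ is a polynomial of degree at most $2r-2$ that vanishes at $x=1$. Therefore

$$
\|E'\|^2\le r^2\int_{-1}^1\frac{E^2}{1-x^2}\,dx=r^2\sum_{i=1}^{r-1}\frac{\omega_i\,e(x_i)^2}{1-x_i^2}.
$$

By (A.1) and the one-dimensional trace inequality,

$$
\omega_i\,e(x_i)^2\lesssim\int_{x_{i-1}}^{x_i}\big(e^2+\omega_i^2(e')^2\big)\,dx.
$$

Using (A.2) and (A.3), we obtain

$$
\|E'\|^2\lesssim r^2\int_{-1}^1\frac{e^2}{1-x^2}\,dx+\|e'\|^2\lesssim\|F'\|^2.
$$

Thus $\|R'\|\le\|\widetilde R'\|+\|E'\|\lesssim\|F'\|$. Scaling to each $I_\ell$ and summing completes the proof. ∎
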